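\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\cs}{{\boldsymbol c}}
\newcommand{\xs}{{\boldsymbol x}}
\newcommand{\ys}{{\boldsymbol y}}
\newcommand{\zs}{{\boldsymbol z}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\pto}{\overset{p}{\to}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Consistent Estimation of the False Positive Rate of the Bayes
Classifier via a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
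The false positive rate (FPR) of the Bayes classifier is a natural benchmark for a binary decision rule. Jeong, Cardone, and Dytso estimate it from noisy labels by Nadaraya-Watson denoising, and they derive consistency from a uniform almost sure convergence theorem for kernel regression. In this paper, we give a short, self-contained proof. Each sample takes part in its own denoising, so symmetry reduces the variance bound to a deterministic count over the cells of a partition. Beyond this count, we need only Markov's inequality and the weak law of large numbers. The proof requires no feature density, allows binary labels, and removes a logarithm from the bandwidth condition. We also show that the original statement, read literally, fails for some distributions with ties and for some metrics. We give the exact condition on ties, and a bandwidth condition that is valid for every compact metric space.
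\end{abstract}

\section{Introduction}

A false alarm and a missed detection seldom have the same cost, as medical screening and fraud detection illustrate. A classifier is therefore judged by its false positive rate (FPR) as well as by its accuracy. To interpret a measured FPR, it helps to know the FPR of the most accurate rule, the Bayes classifier. This quantity depends on the unknown data distribution and has to be estimated.

Soft labels, which report the posterior probability of a class, give direct access to such benchmarks. They were used to estimate the Bayes error for two classes in~\cite{ishida} and for several classes in~\cite{jeong23}. The authors of~\cite{ushio25,ushio26} handled distorted soft labels by isotonic regression, and treated further performance metrics. The FPR was studied by Jeong, Cardone, and Dytso~\cite{jeong24}. Their main result~\cite[Theorem~4]{jeong24} asserts that a plug-in FPR estimator is consistent when noisy labels are first denoised by the Nadaraya-Watson (NW) estimator~\cite{nadaraya,watson}. Its proof imports a uniform almost sure convergence rate from~\cite[Corollary~4.3]{ferraty}. That rate requires a feature density bounded away from zero, which the hypotheses of the theorem do not provide.

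The shortest alternative route known to us goes through the distribution-free theory of local averaging~\cite{stone,devroye,spiegelman}, in the form of the mean squared error bound in~\cite[Theorem~5.2]{gyorfi}; see~\cite{kpotufe} for related bounds in metric spaces. After separating bias from variance, that argument makes three further estimates. It bounds the probability of an empty window, an inverse moment of a binomial variable, and, by a covering, the integral of the reciprocal of the mass of a ball.

In this paper, we keep the classical bias-variance split and the use of a covering, and we replace these three estimates by one count. The denoiser of~\cite{jeong24} includes the sample being denoised. Its window is thus never empty, and its total kernel weight is distributed like that of any other sample involved. We may therefore sum the reciprocal weights over the samples, and each small cell contributes at most a constant to this sum. The probability of a ball never enters the argument. The symmetry device has been used for nearest neighbors in~\cite{stone} and for ridge regression in~\cite{mourtada}, and the count is an easy relative of the Caro-Wei bound on sums of reciprocal degrees~\cite{caro,wei}. The resulting denoising rate is the classical one; our contribution is the shorter derivation.

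Two qualifications of~\cite[Theorem~4]{jeong24} cannot be avoided, since Section~\ref{sec:counter} gives counterexamples to its literal wording. First, the conclusion can fail if the posterior equals $0.5$ with positive probability, and we determine exactly when it does. Second, a bandwidth condition involving the dimension $m$ presupposes a metric related to that dimension, such as one induced by a norm on $\RR^m$. We use a condition that applies to all metrics and is implied by the original one for norms. Every other hypothesis is kept or weakened.

\noindent{\bf Notation.} We write $[n]=\{1,\ldots,n\}$, $\ind\{\cdot\}$ for an indicator, and $\pto$ for convergence in probability as $n\to\infty$. An estimator is \emph{consistent} when it tends in probability to its target.

\section{Problem setting}

We adopt the model of~\cite{jeong24}.

\subsection{Soft labels, Bayes classifier, and FPR}
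A feature $\xs$ takes values in a metric space $(\Xc,d)$ and has a class $\cs\in\{0,1\}$. Its \emph{soft label} is $\ys=\eta(\xs)$, where $\eta(x)=\Pr(\cs=1\mid\xs=x)$. The Bayes classifier is $\phi_B(\xs)=\ind\{\ys\ge0.5\}$. A standing assumption of~\cite{jeong24}, which we retain, is
\begin{equation}\label{eq:prior}
p:=\Pr(\cs=0)=\Pr(\ys<0.5)>0.
\end{equation}
Our target is the FPR $\rho=\Pr(\phi_B(\xs)=1\mid\cs=0)$. Conditioning on $\xs$ and using~\eqref{eq:prior} give
\begin{equation}\label{eq:target}
\EE[\phi_B(\xs)(1-\ys)]=p\rho,\qquad \EE[1-\phi_B(\xs)]=p.
\end{equation}

\subsection{Noisy labels}
We observe $n$ independent and identically distributed (i.i.d.) copies $(\xs_i,\tilde\ys_i)$ of $(\xs,\tilde\ys)$, where
\begin{equation}\label{eq:noise}
\tilde\ys=\ys+\zs,\qquad \EE[\zs\mid\xs]=0.
\end{equation}
In~\cite{jeong24}, the last identity follows from $\EE[\tilde\ys\mid\ys]=\ys$ and the Markov chain $\xs\to\ys\to\tilde\ys$. The index set $[n]$ is split, without looking at the data, into sets $I_1$ and $I_2$ of sizes $n_1$ and $n_2$, with $n_1/n\to r\in(0,1)$.

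\section{FPR estimate: Consistency}

In this section, we recall the estimator and state our results. Let $K:[0,\infty)\to[0,\infty)$ be non-increasing and zero on $(1,\infty)$, with $K(0.5)>0$. This covers the kernels of~\cite{jeong24}, which are strictly decreasing on their support $[0,1]$. Rescaling $K$ does not affect the estimator, so we take $K(0)=1$. For a bandwidth $h=h_n>0$, put $k_{ij}=K(d(\xs_i,\xs_j)/h)\in[0,1]$.

\begin{definition}
For $i\in I_1$, the NW denoised label and the associated decision are
\begin{equation}\label{eq:nw}
\hat\ys_i=\frac{\sum_{j\in I_2\cup\{i\}}k_{ij}\tilde\ys_j}{\sum_{j\in I_2\cup\{i\}}k_{ij}},
\qquad \hat\phi_i=\ind\{\hat\ys_i\ge0.5\}.
\end{equation}
For a fixed $\epsilon>0$, the FPR estimator is
\begin{equation}\label{eq:est}
\Psi_n=\frac{A_n}{\max\{\epsilon/n_1,\,B_n\}},
\end{equation}
where
\begin{equation*}
A_n=\frac1{n_1}\sum_{i\in I_1}\hat\phi_i(1-\hat\ys_i),\qquad
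B_n=\frac1{n_1}\sum_{i\in I_1}(1-\hat\phi_i).
\end{equation*}
\end{definition}

This is the estimator $\Psi_{\rm FP,2}$ of~\cite{jeong24}. Note that the law of $(\ys_i,\hat\ys_i)$ is the same for all $i\in I_1$. We measure the size of the feature space as follows.

\begin{definition}
$M(h)$ is the least number of cells in a partition of $\Xc$ into sets of diameter at most $h/2$. It is finite when $\Xc$ is compact.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that:
\begin{enumerate}
\item $(\Xc,d)$ is compact;
\item $|\eta(u)-\eta(v)|\le C\,d(u,v)^\beta$ for all $u,v\in\Xc$, with constants $C<\infty$ and $\beta>0$;
\item $\EE[\zs^2\mid\xs]\le\sigma^2$ for a constant $\sigma<\infty$.
\end{enumerate}
Let $h\to0$ and $M(h)/n\to0$. Then $\Psi_n\pto\rho$ whenever $\Pr(\ys=0.5)=0$. In general, $\Psi_n\pto\rho$ if and only if
\begin{equation}\label{eq:tie}
\alpha_n:=\Pr(\ys_i=0.5,\ \hat\ys_i<0.5)\to0\qquad(i\in I_1).
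\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:pfmain}.
\end{proof}

The only property of the denoiser that we use is the following bound.

\begin{lemma}\label{lem:mse}
Under assumptions 1)--3), every $i\in I_1$ satisfies
\begin{equation}\label{eq:mse}
\EE[(\hat\ys_i-\ys_i)^2]\le\delta_n^2:=C^2h^{2\beta}+\frac{\sigma^2M(h)}{K(0.5)\,(n_2+1)}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Section~\ref{sec:pfmse}.
\end{proof}

We next specialize Theorem~\ref{thm:main} to the setting of~\cite[Theorem~4]{jeong24}, where the stronger bandwidth condition $\frac{\ln n}{nh^m}\to0$ is imposed and the noisy labels must be continuous.

\begin{corollary}\label{cor:Rm}
Let $\Xc\subset\RR^m$ be compact for a metric $d$ that is induced by a norm or, more generally, satisfies $M(h)=O(h^{-m})$. Let $\eta$ satisfy assumption 2), let $\tilde\ys\in[a,b]$ with $a,b$ finite, and let $h\to0$ with $nh^m\to\infty$. Then $\Psi_n$ is consistent if and only if~\eqref{eq:tie} holds, and in particular whenever $\Pr(\ys=0.5)=0$.
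\end{corollary}
\begin{proof}
For a norm, a grid of cubes whose side is a small constant times $h$ shows that $M(h)=O(h^{-m})$. Hence $M(h)/n\to0$, and Theorem~\ref{thm:main} applies with $\sigma=b-a$.
\end{proof}

\begin{remark}
For finite $\Xc$, take $d(u,v)=\ind\{u\ne v\}$. Then $M(h)\le|\Xc|$, assumption 2) holds with $C=\beta=1$, and $k_{ij}=\ind\{\xs_i=\xs_j\}$ for all $h<1$. Thus Theorem~\ref{thm:main} also yields~\cite[Theorem~3]{jeong24}, with the same qualification on ties.
\end{remark}

\section{FPR estimate: Counterexamples}\label{sec:counter}

In this section, we justify the two qualifications. Both examples meet all the hypotheses printed in~\cite[Theorem~4]{jeong24}, including~\eqref{eq:prior}. Neither is used in Section~\ref{sec:proofs}.

The first concerns ties. To apply the continuous mapping theorem, the argument in~\cite{jeong24} checks that the denoised label has no atom at $0.5$. However, it is the limit $\ys$ that must have no atom there.

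\begin{example}
Let $\Xc=\{0,1\}\subset\RR$, $\Pr(\xs=0)=2/3$, $\eta(0)=1/4$, and $\eta(1)=1/2$. Let $\zs$ be uniform on $(-1/4,1/4)$ and independent of $\xs$. Then $p=2/3$ and $\rho=1/4$. If $h<1$ and $\xs_i=1$, then $\hat\ys_i-0.5$ is an average of independent, symmetric, continuous variables. Hence $\alpha_n=1/6$, and $\Psi_n$ is inconsistent by Theorem~\ref{thm:main}.

Breaking ties differently in $\phi_B$ does not help, because $\Psi_n$ has no constant limit. Indeed, let $S$ be the sum of the $\zs_j$ with $j\in I_2$ and $\xs_j=1$. By the central limit theorem, the events $S<-1/4$ and $S>1/4$ each have probability tending to $1/2$. On the first, all $\hat\phi_i$ vanish and $\Psi_n=0$. On the second, $\hat\phi_i=\phi_B(\xs_i)$ for all $i\in I_1$, so Lemma~\ref{lem:mse} and the law of large numbers show that $\Psi_n$ approaches $1/4$ in probability on this event.
\end{example}

The second example has no ties. It shows that $\frac{\ln n}{nh^m}\to0$ is insufficient for an arbitrary metric on $\RR^m$.

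\begin{example}
Let $m=1$, $d(u,v)=|u-v|^{1/4}$, and $h=n^{-1/2}$. Let $\xs$ be uniform on $\Xc=[0,1]\cup[2,3]$, with $\eta=1/4$ on the first interval and $\eta=3/4$ on the second. Let $\zs$ be uniform on $(-1/2,1/2)$ and independent of $\xs$. Then $p=1/2$ and $\rho=1/4$. Since $k_{ij}>0$ forces $|\xs_i-\xs_j|\le n^{-2}$, a union bound gives $\Pr(\hat\ys_i\ne\tilde\ys_i)\le1/n$. The labels are bounded, so the law of large numbers yields
\begin{equation*}
\Psi_n\pto\frac{\EE[\ind\{\tilde\ys\ge0.5\}(1-\tilde\ys)]}{\Pr(\tilde\ys<0.5)}
=\frac{3/32}{1/2}=\frac3{16}\ne\rho.
\end{equation*}
\end{example}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:mse}}\label{sec:pfmse}

Fix $i\in I_1$ and let $J=I_2\cup\{i\}$. For every $j\in J$, put $s_j=\sum_{\ell\in J}k_{j\ell}\ge k_{jj}=1$. By~\eqref{eq:nw},
\begin{equation*}
\hat\ys_i-\ys_i=\sum_{j\in J}\frac{k_{ij}}{s_i}(\ys_j-\ys_i)+\sum_{j\in J}\frac{k_{ij}}{s_i}\zs_j .
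\end{equation*}
Condition on the features. The first sum is then a constant of modulus at most $Ch^\beta$, since $k_{ij}=0$ when $d(\xs_i,\xs_j)>h$. The second has independent zero-mean terms, and its variance is at most $\sigma^2\sum_j k_{ij}^2/s_i^2\le\sigma^2/s_i$. Therefore,
\begin{equation}\label{eq:bv}
\EE[(\hat\ys_i-\ys_i)^2]\le C^2h^{2\beta}+\sigma^2\,\EE[1/s_i].
\end{equation}

Now partition $\Xc$ into $M(h)$ cells of diameter at most $h/2$. If a cell contains $\xs_j$ for exactly $q\ge1$ indices $j\in J$, then each of them has $s_j\ge qK(0.5)$, and their reciprocals add up to at most $1/K(0.5)$. Summing over the cells gives
\begin{equation}\label{eq:count}
\sum_{j\in J}\frac1{s_j}\le\frac{M(h)}{K(0.5)}.
\end{equation}
The features are i.i.d., so the $n_2+1$ terms on the left have the same expectation. Thus $(n_2+1)\EE[1/s_i]\le M(h)/K(0.5)$, and~\eqref{eq:bv} gives~\eqref{eq:mse}. \hfill$\square$

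\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

The bandwidth conditions give $\delta_n\to0$. If $\Pr(\ys=0.5)=0$, then $\alpha_n=0$, so it is enough to prove the equivalence. Write $\phi_i=\phi_B(\xs_i)$.

1) {\em (Sufficiency).} Let $\alpha_n\to0$. If $\hat\phi_i\ne\phi_i$, then $0.5$ lies between $\ys_i$ and $\hat\ys_i$, and so $|\hat\ys_i-\ys_i|\ge|\ys_i-0.5|$. For every $t>0$, Markov's inequality and~\eqref{eq:mse} therefore give
\begin{equation}\label{eq:flip}
\EE|\hat\phi_i-\phi_i|\le\alpha_n+\Pr(0<|\ys-0.5|\le t)+\frac{\delta_n^2}{t^2}.
\end{equation}
Letting $n\to\infty$ and then $t\to0$ shows that $\EE|\hat\phi_i-\phi_i|\to0$.

Replace $(\hat\phi_i,\hat\ys_i)$ by $(\phi_i,\ys_i)$ in $A_n$ and $B_n$. Since $\hat\phi_i$ and $1-\ys_i$ lie in $[0,1]$, each summand changes by at most $|\hat\ys_i-\ys_i|+|\hat\phi_i-\phi_i|$. The expected absolute change of each average is thus at most $\delta_n+\EE|\hat\phi_i-\phi_i|\to0$. The new averages have bounded i.i.d.\ terms with the means in~\eqref{eq:target}, so the weak law of large numbers gives
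\begin{equation}\label{eq:limits}
A_n\pto p\rho,\qquad B_n\pto p.
\end{equation}
As $p>0$ and $\epsilon/n_1\to0$, we obtain $\Psi_n\pto\rho$.

2) {\em (Necessity).} Let $T_n$ be the fraction of indices $i\in I_1$ with $\hat\ys_i<\ys_i=0.5$, so that $\EE[T_n]=\alpha_n$. For these indices, reset $(\hat\phi_i,\hat\ys_i)$ to $(1,0.5)$. This preserves~\eqref{eq:mse}, makes the probability in~\eqref{eq:tie} zero, and turns $(A_n,B_n)$ into $(A_n+T_n/2,\,B_n-T_n)$. The argument for~\eqref{eq:limits} then gives $A_n+T_n/2\pto p\rho$ and $B_n-T_n\pto p$, whence
\begin{equation}\label{eq:nec}
(A_n-\rho B_n)+(\rho+0.5)\,T_n\pto0.
\end{equation}
With probability tending to one we have $B_n\ge p/2>\epsilon/n_1$, and in that case $|A_n-\rho B_n|=B_n|\Psi_n-\rho|\le|\Psi_n-\rho|$. If $\Psi_n\pto\rho$, then~\eqref{eq:nec} forces $T_n\pto0$. Since $0\le T_n\le1$, it follows that $\alpha_n\to0$. \hfill$\square$

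\begin{remark}
A small change to the estimator makes it consistent with no condition on ties. Choose $t_n>0$ with $t_n\to0$ and $\delta_n/t_n\to0$, and use $\hat\phi_i=\ind\{\hat\ys_i\ge0.5-t_n\}$ in $A_n$ and $B_n$. Now $\hat\phi_i\ne\phi_i$ implies that $0.5-2t_n\le\ys_i<0.5$ or $|\hat\ys_i-\ys_i|>t_n$. In place of~\eqref{eq:flip} we get
\begin{equation*}
\EE|\hat\phi_i-\phi_i|\le\Pr(0.5-2t_n\le\ys<0.5)+\delta_n^2/t_n^2\to0,
\end{equation*}
and the rest of the sufficiency proof is unchanged.
\end{remark}

\end{document}
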